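# Two Random ReLU Layers Separate All That Any Depth Can, but Each Further Layer Can Save Exponential Width

Claude

*Autonomous unpublished manuscript*

## Abstract

When the hidden layers of a network are sampled once and frozen, classification reduces to linear separation of the resulting features. We study what depth contributes to this process.

Qualitatively, we characterize the pairs of arbitrary sets in $\mathbb R^d$ that a Gaussian ReLU network can separate with positive margin. Apart from positive distance, the condition concerns only the behavior of the sets near their common directions at infinity. If it holds, two sufficiently wide layers succeed with probability close to one. If it fails, every architecture fails almost surely.

Quantitatively, we prove an exponential hierarchy between all adjacent depths. For every $q$, there are finite unions of convex polyhedra in $\mathbb R^4$ that $q+1$ random layers of width $K^{O(1)}$ separate with margin $K^{-O(1)}$, while $q$ random layers need width greater than $e^K$ for every choice of bias ranges. The hierarchy also holds in the unit ball of $\mathbb R^d$, both for test error under an explicit distribution and for finite data sets with inverse-polynomial spacing. The main tool is a Remez-type inequality that holds simultaneously for all neurons of a deep random network.

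## 1 Introduction

A classifier built on random features can succeed only if those features make the classes linearly separable. Random ReLU layers achieve this under weak hypotheses. Dirksen, Genzel, Jacques and Stollenwerk [5] proved that two layers separate any two bounded sets at positive distance. Ghosal, Mahankali and Sun [7] showed that one layer is enough. Liu and Yang [10] went beyond bounded data. They proved that two layers separate finite unions of closed convex cells whose opposite-label pairs have positive gaps and pointed difference cones. They also found classes that need two layers, and classes that no random network separates.

These results leave two questions. Exactly which pairs of sets can a random network separate? Is there ever a reason to use more than two random layers? None of the guarantees above uses a third layer. Moreover, the infinite-width kernels of deep and shallow ReLU networks have the same spectral decay [2], which suggests that untrained depth adds little.

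Our first theorem settles the first question. Let $Z\subset S^{d-1}$ be the set of directions along which both classes escape to infinity. Random separation with positive margin is possible exactly when the classes have positive distance, each connected component of $Z$ lies in an open hemisphere, and the classes are affinely separable with positive margin near each component. Two layers then suffice.

The second question has a different answer once width is counted. For each fixed $q\ge1$ and every large $K$, we construct classes for which

$$
q+1\text{ random layers of width }K^{C}\text{ succeed},\qquad q\text{ random layers of width }e^{K}\text{ fail},
$$

both with high probability. Here $C$ depends only on $q$. The lower bound allows unequal widths, arbitrary bias ranges and readouts of any norm.

The paper makes three contributions.

1. **An exact criterion.** Theorem 2.1 characterizes random separability of arbitrary sets and shows that two layers separate every pair that any depth can.
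2. **A depth hierarchy for convex cells.** Theorem 2.3 gives an exponential gap between $q$ and $q+1$ layers, in dimension four and with a fixed number of cells.
3. **A depth hierarchy for bounded data and test error.** Theorem 2.4 shows that each further frozen layer can enlarge the family of distributions that are learnable at polynomial width.

Section 2 states these results. Section 3 describes the classes, explains the obstruction and discusses earlier work. Section 4 concludes, and all proofs are in the appendices.

## 2 Depth and Separation of Classes

We first give the criterion, which places no limit on width, and then the two hierarchies. We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean or operator norm, and $B_2^d$ for the unit ball.

### 2.1 Network model and separation criterion

We use the model of [5, 10]. An *architecture* consists of a depth $m$, widths $n_1,\dots,n_m$ and bias ranges $\lambda_1,\dots,\lambda_m>0$. Put $n_0=d$, $F_0(x)=x$, and

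$$
z_\ell=W_\ell F_{\ell-1}+b_\ell,\qquad F_\ell=\sqrt{2/n_\ell}\,\operatorname{ReLU}(z_\ell).
$$

The entries of $W_\ell$ are standard Gaussian, those of $b_\ell$ are uniform on $[-\lambda_\ell,\lambda_\ell]$, and all are independent. Row $a$ of $W_\ell$ is $w_{\ell a}$. We call the function $z_{\ell a}$ a *neuron*, and say that it is *active* where it is positive.

Let $V_\ell$ be the space of functions $\langle v,F_\ell\rangle+\tau$. A *readout* is an element $h=\langle v,F_m\rangle+\tau$ of $V_m$. The network *separates* $S^+$ and $S^-$ if some readout has $\pm h>0$ on $S^\pm$. It does so *with positive margin* if $\pm h\ge1$ on $S^\pm$; the margin is then at least $1/\|v\|$.

Put $\varrho(x)=\sqrt{1+\|x\|^2}$. The map $x\mapsto(x,1)/\varrho(x)$ embeds $\mathbb R^d$ in the closed upper hemisphere $X\subset S^d$. The equator $S^{d-1}$ consists of the directions at infinity. The *contact set* $Z$ is the set of points of the equator that lie in the closures of both classes.

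**Theorem 2.1 (Characterization of random separability).** *For nonempty $S^+,S^-\subset\mathbb R^d$, the following are equivalent.*

(i) *Some architecture separates the classes with positive margin with positive probability.*

(ii) *$\operatorname{dist}(S^+,S^-)>0$, and every connected component of $Z$*

- (a) *lies in an open hemisphere of $S^{d-1}$, and*
- (b) *has a neighborhood $U\subset X$ such that an affine function separates $S^+\cap U$ from $S^-\cap U$ with positive margin.*

(iii) *For all $\lambda_1,\lambda_2>0$,*

$$
\lim_{n_1\to\infty}\ \lim_{n_2\to\infty}\mathbb P\{\text{two layers separate the classes with positive margin}\}=1 .
$$

The proof is in Appendix A.

**Example 2.2.** If two cells share a direction $u$ at infinity, their closed difference cone contains $\pm u$. The pointedness assumption of [10] therefore implies $Z=\varnothing$. It is not necessary: two parallel lines in $\mathbb R^2$ have a two-point contact set and satisfy (ii). The three strips of [10] violate (b).

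Two parallel planes in $\mathbb R^3$ violate (a), because their contact set is a great circle. They are linearly separable in the input space, yet almost surely no random network separates them with positive margin.

### 2.2 Exponential depth hierarchies

In this subsection $q\ge1$ is fixed, and $c,C>0$ depend only on $q$.

**Theorem 2.3 (Hierarchy for convex cells).** *For every sufficiently large integer $K$ there are classes $S^\pm\subset\mathbb R^4$ at distance $2$, each a union of $2^{q+1}$ closed convex polyhedra that meet $K^CB_2^4$, with the following properties.*

(a) *Some architecture with $q+1$ layers, widths at most $K^C$ and all $\lambda_\ell=1$ separates the classes with margin $K^{-C}$, with probability at least $1-C/K$.*

(b) *Every architecture with at most $q$ layers and widths at most $e^K$ separates the classes with probability at most $C/K$.*

The proof is in Appendix C. By Theorem 2.1, two random layers of sufficient width do separate these classes. With chosen weights, two layers of width $4^{q+1}$ suffice, by the deterministic construction in [10]. The gap is thus caused by the sampling of the weights.

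The classes in Theorem 2.3 are unbounded. The next theorem concerns bounded classes, which one sufficiently wide layer always separates when their distance is positive.

**Theorem 2.4 (Hierarchy for bounded data).** *For every sufficiently large $d$ there are classes $S^\pm\subset B_2^d$, each a union of $2^{q+1}$ axis-parallel boxes of dimension $d-2$, with the following properties. Let $\mathcal D$ be the uniform distribution on $S^+\cup S^-$.*

(a) *Some architecture with $q+1$ layers, widths at most $d^C$ and all $\lambda_\ell=1$ separates the classes with probability at least $1-d^{-c}$.*

(b) *For every architecture with at most $q$ layers and widths at most $\exp(d^c)$, with probability at least $1-d^{-c}$, every readout has classification error at least $d^{-C}$ under $\mathcal D$.*

(c) *There are finite sets $P^\pm\subset S^\pm$, with all pairwise distances in $P^+\cup P^-$ at least $d^{-C}$, that each architecture in (b) separates with probability at most $d^{-c}$.*

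Part (a) is proved in Appendix C, and the other parts in Appendix D. On the event in (a), linear programming finds a readout consistent with any sample. The VC bound for halfspaces then gives test error $\alpha$ from $\operatorname{poly}(d,1/\alpha)$ examples. With one layer fewer, no sample size gives error below $d^{-C}$ at width $\exp(d^c)$.

## 3 Geometric Obstructions and Related Work

This section constructs the classes and states the geometric fact behind both lower bounds. It ends with a comparison with earlier results.

### 3.1 Classes built from alternating cuts

Start with $Q_\varnothing=[0,1]^2$. For each binary word $\omega$ of length $j\le q$, divide $Q_\omega$ into rectangles $Q_{\omega0}$ and $Q_{\omega1}$. The cut is vertical for even $j$ and horizontal for odd $j$. Fix the positions once, so that no two cuts are collinear.

Words of length $q+1$ are *leaves*, and shorter words are *nodes*. For a leaf $\nu$, let $R_\nu$ be $Q_\nu$ with each side moved inward by $\delta$. Put $s_\nu=1$ if $\nu$ ends in $0$, and $s_\nu=-1$ otherwise. For a node $\omega$, let $R_\omega$ be the union of the $R_\nu$ over the leaves that extend $\omega$.

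The classes are $S^\pm=\bigcup_\nu E_\nu^\pm$. For Theorem 2.3,

$$
E^\pm_\nu=\{(rp,\;rH,\;\pm s_\nu):p\in R_\nu,\ r\ge r_0\}. \tag{3.1}
$$

For Theorem 2.4, we divide the following boxes by $2H$:

$$
E^\pm_\nu=R_\nu\times\{H\}\times\{\pm s_\nu2^{-d}\}\times[0,\theta]^{d-4}. \tag{3.2}
$$

The numbers $1/\delta$, $H$, $r_0$ and $1/\theta$ are powers of $K$ chosen in the appendices. In (3.2), $K$ is a small power of $d$. In both cases the label above $R_\nu$ is the sign of $s_\nu x_4$.

### 3.2 Random neurons do not turn corners

Identify $\mathbb R^2$ with $\operatorname{span}(e_1,e_2)$. A continuous function on $\mathbb R^2$ *turns a corner* if, for some node $\omega$, it has no zero on $R_\omega$ but takes both signs on $R_{\omega0}$ or on $R_{\omega1}$.

**Proposition 3.1.** *There is $\delta=K^{-C}$ with the following property. Let $x_*\in\mathbb R^d$ be orthogonal to $\mathbb R^2$, with $\|x_*\|\ge2$. Take at most $q$ layers, widths at most $e^K$, and any bias ranges $\lambda_\ell\ge0$. With probability at least $1-C/K$, one of the following holds.*

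(i) *For some vertex $p$ of some $R_\nu$, some layer has at most two active neurons at $x_*+p$.*

(ii) *None of the functions $p\mapsto z_{\ell a}(x_*+p)$ turns a corner.*

The proof is in Appendix B.

To see how the proposition is used, note that a separator must nearly vanish between $E_\nu^+$ and $E_\nu^-$. It cannot make essential use of a neuron that changes sign there, because the other random neurons cannot cancel that kink. By Proposition 3.1, the remaining neurons of the last layer can tell apart only the two sides of the first cut. On each side, the separator therefore reduces to a network with one layer fewer. After $q$ steps it is affine on two leaves with opposite signs $s_\nu$, which is impossible. Conversely, a polynomially wide layer contains many neurons that follow any given straight cut, and $q+1$ such layers suffice.

### 3.3 Comparison with related work

**Separation by random layers.** Table 1 lists the closest results. The width bounds of [5, 7, 10] hold for general families of classes and are not implied by ours. We borrow three tools from Liu and Yang [10]: the behavior of a network along distant rays, the Hermite identity for ReLU, and collisions produced by the nullspace of a narrow layer.

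| Work | Classes | Hidden weights | Conclusion about depth |
|---|---|---|---|
| Dirksen et al. [5] | Bounded, positive distance | Random | Two layers suffice |
| Ghosal et al. [7] | Bounded, positive distance | Random | One layer suffices |
| Liu and Yang [10] | Convex cells, pointed cones | Random | Two suffice; one may fail |
| Theorem 2.1 | Arbitrary | Random | Exact criterion; two match any depth |
| Theorems 2.3, 2.4 | $2^{q+1}$ cells per class | Random | Exponential gap between $q$ and $q+1$ |

*Table 1. Depth in separation guarantees for random ReLU networks.*

**Deep random features.** Bietti and Bach [2] show that depth does not change the spectral decay of ReLU kernels. Our upper bounds use exact linear identities among finitely many neurons, which the kernel limit does not record. Bosch, Panahi and Hassibi [3] compute the effect of depth on asymptotic regression error through an equivalent linear Gaussian model. The lower bounds in [9, 14] show limitations of random features, but do not compare one random depth with the next. To our knowledge, no superpolynomial gap between adjacent depths at which separation is possible was known for frozen random layers.

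**Depth hierarchies with chosen weights.** Eldan and Shamir [6] and Telgarsky [13] proved the first exponential depth separations. Safran [12] obtained one for all adjacent depths, using exponentially many copies of a hard function. The efficient networks in these works have designed weights. Safran removes the first layer on a region where its activation pattern is constant. We use a similar removal, starting from the last layer. Lemma A.2 is a form of a device used for memorization [4], in which ReLUs with a common activation pattern combine into a gated affine function.

## 4 Conclusions

Depth has two different effects on random ReLU separation. Beyond two layers, it does not enlarge the family of separable pairs. At every fixed depth, however, one more layer can reduce the required width from $e^K$ to a power of $K$.

The results have limits. Theorem 2.1 gives no width bound. The exponents in the hierarchies depend on $q$ and are not optimized, and the successful architectures have increasing widths. In Theorem 2.4 the error bound is inverse polynomial, and the separator we construct has exponentially small margin. We do not know whether a hierarchy holds at constant test error.

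## Appendix A. Proof of the separation criterion

Subsection A.1 restricts the neurons that a separator can use. Subsection A.2 constructs gates, and Subsection A.3 proves Theorem 2.1.

Let $z^0_\ell,F^0_\ell$ denote the network with the same weights and zero biases. It is positively homogeneous, and $z_\ell-z_\ell^0$ is bounded. Hence, for every neuron or element $f$ of some $V_\ell$, the quotient $f/\varrho$ extends to a continuous function $\bar f$ on $X$. On the equator, $\bar z_\ell=z_\ell^0$ and $\bar F_\ell=F^0_\ell$. A separating readout $h$ satisfies $\bar h=0$ on $Z$. We say that $\langle v,F_\ell\rangle+\tau$ *uses* the neurons $z_{\ell a}$ with $v_a\ne0$.

### A.1 Neurons used by a separator

**Lemma A.1.** *Fix a compact connected set $Y\subset Z$. Almost surely, if the network separates the classes, the following holds for every $\ell\ge1$. If $g\in V_\ell$ and $\bar g=0$ on $Y$, then $\bar z$ has no zero on $Y$ for every neuron $z$ used by $g$.*

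*Proof.* Condition on the first $\ell-1$ layers, and assume that $G=\bar F_{\ell-1}$ has no zero on $Y$. This is true for $\ell=1$. We prove the assertion for layer $\ell$ and then pass the assumption to the next layer.

Fix $a$ and condition on the other rows of $W_\ell$. Let $V\subset C(Y)$ be the span of the functions $\operatorname{ReLU}\langle w_{\ell b},G\rangle$ with $b\ne a$. If $g$ uses neuron $a$, then $w_{\ell a}$ belongs to

$$
\mathcal W=\{w:\operatorname{ReLU}\langle w,G\rangle\in V\}.
$$

Choose finitely many $y_i\in Y$ and $\phi_i\in V$ such that $f=\sum_if(y_i)\phi_i$ for all $f\in V$. For fixed $y\in Y$, the piecewise linear function

$$
w\mapsto\operatorname{ReLU}\langle w,G(y)\rangle-\sum_i\phi_i(y)\operatorname{ReLU}\langle w,G(y_i)\rangle
$$

vanishes on $\mathcal W$. Its gradient therefore vanishes almost everywhere on $\mathcal W$. So for almost every $w\in\mathcal W$, and all $y$ in a fixed countable dense subset of $Y$,

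$$
\mathbf 1\{\langle w,G(y)\rangle>0\}\,G(y)=\sum_i\phi_i(y)\,\mathbf 1\{\langle w,G(y_i)\rangle>0\}\,G(y_i).
$$

The right side is continuous in $y$, and $G$ has no zero. The indicator on the left thus extends from the dense subset to a continuous $\{0,1\}$-valued function on $Y$, which must be constant. Hence $w$ or $-w$ lies in the convex cone $\{w':\langle w',G\rangle\ge0\text{ on }Y\}$. The boundary of this cone is a null set, and its interior points give strictly positive functions on $Y$. This proves the assertion for layer $\ell$.

Now let $\psi(W_\ell)=\min_{y\in Y}\max_a\langle w_{\ell a},G(y)\rangle$, a Lipschitz function. If $y$ attains the minimum, subtracting $tG(y)$ from every row lowers $\psi$ by at least $t\|G(y)\|^2$. So the gradient of $\psi$ is nonzero wherever it exists, and $\{\psi=0\}$ is a null set. If $\psi<0$, then $F_\ell$ vanishes near a point of $Z$, and the network does not separate the classes. If $\psi>0$, then $\bar F_\ell$ has no zero on $Y$. ∎

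### A.2 Gates

**Lemma A.2.** *Almost surely the following holds. If $n_{\ell-1}+1$ neurons of layer $\ell$ are positive on a set $A$ and negative on a set $A'$, then for every $g\in V_{\ell-1}$ some $h\in V_\ell$ equals $g$ on $A$ and $0$ on $A'$.*

*Proof.* Almost surely any $n_{\ell-1}+1$ of the rows $(w_{\ell a},b_{\ell a})$ form a basis. Write $g=\sum_a\alpha_az_{\ell a}$ over the given neurons, and take $h=\sum_a\alpha_a\operatorname{ReLU}(z_{\ell a})$. ∎

**Lemma A.3.** *Let $A\subset U\subset S^d$, where $A$ is compact and $U$ is an open subset of an open hemisphere. With probability tending to one as $n_1\to\infty$, some $f\in V_1$ has $\bar f>0$ on $A\cap X$ and $\bar f<0$ on $X\setminus U$.*

*Proof.* Let $e$ be a unit vector with $\langle e,u\rangle>0$ on $U$. Choose a continuous $\phi:S^d\to[0,1]$ that equals $1$ on $A$ and $0$ off $U$. Put

$$
f_*(u)=\langle e,u\rangle-2\bigl(1-\phi(u)-\phi(-u)\bigr).
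$$

On $A$ we have $f_*(u)=\langle e,u\rangle>0$. Off $U$, either $\phi(-u)=0$ or $\langle e,u\rangle<0$, and in both cases $f_*(u)<0$. Note that $f_*$ is the sum of a linear function and an even function.

For unit vectors $u,u'$ and a standard Gaussian $\xi\in\mathbb R^{d+1}$,

$$
\mathbb E\operatorname{He}_j(\langle\xi,u'\rangle)\operatorname{ReLU}\langle\xi,u\rangle=\alpha_j\langle u',u\rangle^j,
$$

where $\alpha_j\neq0$ for $j=1$ and for even $j$ (see [10, Appendix A]). Powers of linear forms span the homogeneous polynomials. So $f_*$ is a uniform limit of finite combinations of the functions $\operatorname{ReLU}\langle\xi,\cdot\rangle$. Finally, $\bar z_{1a}(u)=\langle(w_{1a},b_{1a}),u\rangle$, and the direction of $(w_{1a},b_{1a})$ has full support on $S^d$. With probability tending to one, the first layer therefore approximates each of the finitely many directions required. ∎

### A.3 Proof of Theorem 2.1

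The implication (iii)⇒(i) is clear.

**(i)⇒(ii).** Readouts are Lipschitz, so the classes have positive distance. Fix a component $Y$ of $Z$. Take a realization that satisfies Lemma A.1 for $Y$ and has a readout $h$ with $\pm h\ge1$ on $S^\pm$.

Each neuron used by $h$ has constant sign near $Y$. Replacing its ReLU by the identity or by zero shows that $h$ agrees near $Y$ with an element of $V_{m-1}$. Repeating this step, $h$ agrees near $Y$ with some $g\in V_1$, and then with an affine function. This gives (b). The function $g$ is not constant, so it uses a neuron $z_{1a}$. Then $\langle w_{1a},\cdot\rangle$ has no zero on $Y$, which gives (a).

**(ii)⇒(iii).** Since the distance is positive, the closures of the classes in $X$ meet exactly in $Z$. In a compact metric space, every neighborhood of a component contains a clopen neighborhood of it. So $Z$ splits into finitely many disjoint compact sets $Z_i$ with the following property. There are disjoint open sets $U_i\supset Z_i$ in $S^d$, each inside an open hemisphere, and affine functions $g_i$ with $\pm g_i\ge1$ on $S^\pm\cap U_i$. Choose compact neighborhoods $A_i\subset U_i$ of $Z_i$.

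The compact set $\overline{S^\pm}\setminus\bigcup_i\operatorname{int}A_i$ does not meet $\overline{S^\mp}$. Cover it by finitely many closed caps $A'_j$, each contained in a small open cap $U_j'$ that misses $\overline{S^\mp}$. Give these caps the sign $\sigma_j=\pm1$.

With probability tending to one, Lemma A.3 holds for all pairs $(A_i,U_i)$ and $(A_j',U_j')$. Fix such a first layer. For each pair, the second-layer rows that give the sign pattern of Lemma A.3 form a nonempty open cone, which has positive probability. As $n_2\to\infty$, each pattern therefore occurs at least $n_1+1$ times with probability tending to one. Likewise, for large $n_1$, with probability tending to one there are $d+1$ first-layer neurons positive on each $A_i$.

Two applications of Lemma A.2 give $h_i\in V_2$ equal to $g_i$ on $A_i$ and to $0$ off $U_i$. Let $f_j$ be a second-layer neuron with the pattern of $(A_j',U_j')$, and set

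$$
h=\sum_ih_i+M\sum_j\sigma_j\operatorname{ReLU}(f_j).
$$

Let $x\in S^+$. Every term of the second sum is nonnegative at $x$. If $x\in A_i$, the first sum equals $g_i(x)\ge1$. If $x$ is in no $A_i$, it lies in a positive cap, so the second sum is at least a fixed positive multiple of $\varrho(x)$, while the first is $O(\varrho(x))$. For large $M$ we get $h\ge1$ on $S^+$. The same argument gives $h\le-1$ on $S^-$. ∎

## Appendix B. Proof that random neurons do not turn corners

Subsection B.1 describes a random network near a point. Subsection B.2 proves the Remez-type inequality, and Subsection B.3 deduces Proposition 3.1.

From here on, the depth is $m\le q+1$, all widths are at most $e^K$, and $K$ is large in terms of $q$. We write $a\lesssim b$ for $a\le K^Cb$. A statement holds *typically* if it fails with probability at most $C/K$. It holds *overwhelmingly* if it fails with probability at most $e^{-cK^2}$; any $e^{CK}$ such statements then hold together. In this appendix $\lambda_\ell=0$ is allowed, and the constants depend on $q$ alone.

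### B.1 Local structure

Fix a base point $x_0$. Let $D_\ell$ be the diagonal projection onto the neurons active at $x_0$, and put

$$
A_\ell=\sqrt{2/n_\ell}\,D_\ell W_\ell,\qquad \Delta_\ell(x)=F_\ell(x)-\sqrt{2/n_\ell}\,D_\ell z_\ell(x).
$$

Thus $\Delta_{\ell a}(x)=\sqrt{2/n_\ell}\,|z_{\ell a}(x)|$ if the neuron is active at exactly one of $x$ and $x_0$, and $\Delta_{\ell a}(x)=0$ otherwise. Also

$$
F_\ell(x)-F_\ell(x_0)=A_\ell\bigl(F_{\ell-1}(x)-F_{\ell-1}(x_0)\bigr)+\Delta_\ell(x). \tag{B.1}
$$

If a vector $y$ is determined by the first $\ell-1$ layers, then overwhelmingly

$$
\|W_\ell y\|_\infty\le K\|y\|,\qquad\text{and so}\qquad\|A_\ell y\|\le\sqrt2K\|y\|. \tag{B.2}
$$

Now let $x_0\in x_*+[0,1]^2$, with $x_*$ as in Proposition 3.1. For $0<\rho\le1$, let $B$ be the disk of radius $2\rho$ about $x_0$ in the plane $x_*+\mathbb R^2$. The symbol $\operatorname{Lip}$ refers to $B$. The first $\ell$ layers divide this plane into at most $\prod_{i\le\ell}(n_i+1)^2\le e^{CK}$ affine pieces. We may therefore apply (B.2) to partial derivatives on all pieces at once.

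Put $\mu_\ell=\max\{\|x_*\|,\lambda_1,\dots,\lambda_\ell\}$ and $J_\ell=A_\ell\cdots A_1|_{\mathbb R^2}$. The *jet* of a neuron is

$$
j_{\ell a}=\bigl(z_{\ell a}(x_0)/\mu_\ell,\ \gamma_{\ell a}\bigr)\in\mathbb R^3,\qquad\gamma_{\ell a}=J_{\ell-1}^\top w_{\ell a}.
$$

Let $\mathcal N$ be the event that every layer has at least three active neurons at $x_0$.

**Lemma B.1.** *Overwhelmingly, every neuron satisfies $\operatorname{Lip}z_{\ell a}\lesssim1$. There is $\kappa=K^{-C}$ such that, typically, either $\mathcal N$ fails or the following hold for all $\ell$.*

(i) *Given the earlier layers, the density of $j_{\ell a}$ is at least $\kappa$ on the ball of radius $3\kappa$ about $0$.*

(ii) *The number of neurons of layer $\ell$ with a zero in $B$ is $\lesssim n_\ell\rho/\mu_\ell$, and $\operatorname{Lip}\Delta_\ell\lesssim\sqrt{\rho/\mu_\ell}$.*

(iii) *On $B$, every neuron satisfies $|z_{\ell a}(x)-z_{\ell a}(x_0)-\langle\gamma_{\ell a},x-x_0\rangle|\lesssim\rho\sqrt{\rho/\mu_0}$.*

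*Proof.* The first statement follows from (B.2) by induction.

We use three facts about an isotropic log-concave vector in $\mathbb R^3$ [11, Section 5]. Its one-dimensional marginals have density at most $1$. Its density is at least an absolute constant on the ball of radius $1/9$. Its fourth moments are bounded by an absolute constant.

Given the earlier layers, the jets of layer $\ell$ are independent, identically distributed, symmetric and log-concave. Let $\Sigma_\ell$ be their covariance. Let $\Gamma_\ell$ be the Gram matrix of $F_\ell(x_0)/\mu_\ell$, $J_\ell e_1$ and $J_\ell e_2$. With $T_\ell=\operatorname{diag}(\mu_{\ell-1}/\mu_\ell,1,1)$,

$$
\Sigma_\ell=T_\ell\Gamma_{\ell-1}T_\ell+\operatorname{diag}\Bigl(\frac{\lambda_\ell^2}{3\mu_\ell^2},0,0\Bigr),\qquad
\Gamma_\ell=\frac2{n_\ell}\sum_{a\text{ active}}j_{\ell a}j_{\ell a}^\top .
$$

Call a matrix *balanced* if its eigenvalues lie in $[K^{-C},K^C]$. The matrix $\Gamma_0$ is balanced because $\|x_*\|\ge2$. If $\Gamma_{\ell-1}$ is balanced, so is $\Sigma_\ell$, because $\mu_\ell=\max\{\mu_{\ell-1},\lambda_\ell\}$.

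To pass from $\Sigma_\ell$ to $\Gamma_\ell$, put $\zeta_a=\Sigma_\ell^{-1/2}j_{\ell a}$. By symmetry, $\Gamma_\ell$ has conditional mean $\Sigma_\ell$. If $n_\ell>K$, Chebyshev's inequality typically gives $\frac12\Sigma_\ell\preceq\Gamma_\ell\preceq2\Sigma_\ell$. If $n_\ell\le K$, then typically every $\zeta_a$ has norm at most $K$ and lies at distance at least $K^{-4}$ from the span of any two others. Three active neurons then make $\Gamma_\ell$ balanced. So, typically, all $\Sigma_\ell$ are balanced on $\mathcal N$, and (i) follows.

A neuron with a zero in $B$ has $|z_{\ell a}(x_0)|\lesssim\rho$. This has conditional probability $\lesssim\rho/\mu_\ell$, so Markov's inequality gives the count in (ii). Only these neurons contribute to $\Delta_\ell$, which gives its Lipschitz bound.

By (B.1), the difference in (iii) equals $\sum_{i<\ell}\langle w_{\ell a},A_{\ell-1}\cdots A_{i+1}\Delta_i(x)\rangle$. It vanishes at $x_0$, and by (B.2) its Lipschitz constant is $\lesssim\sqrt{\rho/\mu_0}$. ∎

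Let $e\in\mathbb R^2$ be a unit vector, $|\tau|\le\rho$ and $0<\alpha\le1$. A neuron *matches* $(e,\tau,\alpha)$ if

$$
|z_{\ell a}(x_0)+\kappa\tau|\le\kappa\alpha\rho/2,\qquad\|\gamma_{\ell a}-\kappa e\|\le\kappa\alpha/4 .
$$

By (i), the neurons of layer $\ell$ match independently, each with conditional probability

$$
\gtrsim\alpha^3\rho/\mu_\ell. \tag{B.3}
$$

By (iii), if $\sqrt{\rho/\mu_0}\le K^{-C}\alpha$, then every matching neuron satisfies

$$
\bigl|z_{\ell a}(x)-\kappa(\langle e,x-x_0\rangle-\tau)\bigr|\le2\kappa\alpha\rho\qquad(x\in B). \tag{B.4}
$$

### B.2 A Remez-type inequality

Fix orthonormal $e,e'\in\mathbb R^2$. Let $L$ be the union of the segments $[x_0,x_0+\rho e]$ and $[x_0,x_0+\rho e']$, and write $\|f\|_L=\max_L|f|$.

**Lemma B.2.** *There is $\rho\in[K^{-C},K^{-1}]$, determined by the architecture and $\|x_*\|$, such that, typically, either $\mathcal N$ fails or every neuron $f$ satisfies*

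$$
\rho\operatorname{Lip}f\lesssim\|f\|_L .
$$

*Proof.* **Choice of scale.** Put $T=K^2$ and $x_i=x_0+(i\rho/T)e$. For $i\in[T]$, let $I_{\ell i}$ be the set of neurons of layer $\ell$ that are active at $x_i$ and inactive at $x_0,\dots,x_{i-1}$. Define $\chi_\ell\ge0$ by

$$
\chi_\ell^2=\min_{i\in[T]}\sum_{a\in I_{\ell i}}F_{\ell a}(x_i)^2 .
$$

We choose $\rho$ so that typically, on $\mathcal N$,

$$
\rho\operatorname{Lip}\Delta_\ell\lesssim\chi_\ell\qquad\text{for all }\ell. \tag{B.5}
$$

Let $b$ be large compared with the exponents in Subsection B.1, and put $t_\ell=n_\ell\rho/\mu_\ell$. Among the values $\rho=K^{-3bj}$ with $j\in[m+1]$, each layer has $t_\ell\in[K^{-b},K^b]$ for at most one. Choose a value for which no layer does.

If $t_\ell<K^{-b}$, Lemma B.1(ii) shows that no neuron of the layer has a zero in $B$. Then $\Delta_\ell=0$ on $B$.

If $t_\ell>K^b$, take $\alpha=1/(8T)$ and $\tau=(i-\frac12)\rho/T$. By (B.3) and the Chernoff bound, for each $i$ the number of neurons that match $(e,\tau,\alpha)$ is $\gtrsim t_\ell$. By (B.4), they belong to $I_{\ell i}$ and have $z_{\ell a}(x_i)\ge\kappa\rho/(4T)$. Hence $\chi_\ell^2\gtrsim\rho^2t_\ell/n_\ell=\rho^3/\mu_\ell$, and Lemma B.1(ii) gives (B.5).

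**Decomposition of a neuron.** Fix a neuron $f=z_{ra}$. Let $y_r$ be the $a$th coordinate vector of $\mathbb R^{n_r}$. For $\ell<r$, define recursively

$$
v_\ell=W_{\ell+1}^\top y_{\ell+1},\qquad y_\ell=\sqrt{2/n_\ell}\,D_\ell v_\ell\quad(\ell\ge1),\qquad\sigma_\ell=\|y_{\ell+1}\|,
$$

and put $f_\ell=f(x_0)+\langle v_\ell,F_\ell-F_\ell(x_0)\rangle$. Then $f_{r-1}=f$, the function $f_0$ is affine, and (B.1) gives $f_\ell-f_{\ell-1}=\langle v_\ell,\Delta_\ell\rangle$.

Let $\mathcal G_\ell$ be the $\sigma$-field generated by $W_{\ell+1}F_\ell(x_0)$ and all parameters other than $W_{\ell+1}$. It determines every neuron's value at $x_0$, and hence $y_{\ell+1}$. Given $\mathcal G_\ell$, the projection of $v_\ell$ onto $F_\ell(x_0)^\perp$ is $\sigma_\ell$ times a standard Gaussian vector, and the remaining component is fixed. In particular, the coordinates $v_{\ell a}$ of the neurons inactive at $x_0$ are independent $N(0,\sigma_\ell^2)$ variables, independent of the other coordinates.

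**Lower bound on $L$.** Condition on $\mathcal G_\ell$ and on the active coordinates of $v_\ell$. Reveal the coordinates in $I_{\ell1},I_{\ell2},\dots$ in turn. Step $i$ determines $f_\ell(x_i)$. Given the earlier steps, this value is Gaussian with variance at least $\sigma_\ell^2\chi_\ell^2$. So all $T$ values have modulus less than $\sigma_\ell\chi_\ell/2$ with probability at most $2^{-T}$. Overwhelmingly, therefore,

$$
\sigma_\ell\chi_\ell\le2\|f_\ell\|_L. \tag{B.6}
$$

**Upper bound on $B$.** We claim that if $y$ is determined by the first $\ell$ layers, then overwhelmingly

$$
|\langle v_\ell,y\rangle|\lesssim\sigma_\ell\|y\|. \tag{B.7}
$$

We use downward induction on $\ell$. For $\ell=r-1$ this is (B.2). Let $\ell<r-1$ and $n=n_{\ell+1}$. If $n\le K^2$, then (B.2) gives

$$
|\langle v_\ell,y\rangle|\le\sigma_\ell\|W_{\ell+1}y\|\le K^2\sigma_\ell\|y\|.
$$

If $n>K^2$, the induction hypothesis and (B.2) give

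$$
|\langle v_\ell,y\rangle|=|\langle v_{\ell+1},A_{\ell+1}y\rangle|\lesssim\sigma_{\ell+1}\|y\|,
$$

and it remains to compare $\sigma_{\ell+1}$ with $\sigma_\ell$. If $F_\ell(x_0)=0$ and $\lambda_{\ell+1}=0$, then $v_\ell=0$ and there is nothing to prove. Otherwise the neurons of layer $\ell+1$ are active independently with probability $\frac12$. Overwhelmingly, the vectors supported on the active neurons and orthogonal to $F_{\ell+1}(x_0)$ then form a space of dimension at least $n/4$. Given $\mathcal G_{\ell+1}$, the projection of $v_{\ell+1}$ onto this space overwhelmingly has squared norm at least $\sigma_{\ell+1}^2n/8$. Hence $\sigma_\ell\ge\sigma_{\ell+1}/2$, which proves (B.7).

**Conclusion.** Apply (B.7) to the partial derivatives of $\Delta_\ell$ on every piece, and take a union bound over all neurons and layers. Together with (B.5) and (B.6), this gives

$$
\rho\operatorname{Lip}(f_\ell-f_{\ell-1})\lesssim\sigma_\ell\,\rho\operatorname{Lip}\Delta_\ell\lesssim\|f_\ell\|_L .
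$$

Since $f_\ell-f_{\ell-1}$ vanishes at $x_0$, it follows that $\|f_{\ell-1}\|_L\lesssim\|f_\ell\|_L$. So $\|f_\ell\|_L\lesssim\|f\|_L$ for all $\ell$. The affine function $f_0$ satisfies $\rho\operatorname{Lip}f_0\le3\|f_0\|_L$. Summing over $\ell$ completes the proof. ∎

### B.3 Proof of Proposition 3.1

Apply Lemma B.2 at every vertex of every $R_\nu$, with $L$ running along the two adjacent sides. Typically, either alternative (i) holds, or $\rho\operatorname{Lip}f\le K^{C}\|f\|_L$ for every neuron $f$ at every vertex. Choose $\delta$, a negative power of $K$, so that $2\delta K^C<\rho$ for all the possible values of $\rho$.

Suppose that $f$ turns a corner at the node $\omega$. Color each leaf below $\omega$ by the sign of $f$ on it. Take a longest proper extension $\omega'$ of $\omega$ that has leaves of both colors. Its two children are monochromatic, with opposite colors.

The cut of $Q_{\omega'}$ is perpendicular to the cut of its parent and ends at a point $p$ of that cut. No two cuts are collinear, so exactly three leaves meet at $p$, and all extend $\omega$. Two lie in $Q_{\omega'}$, have a vertex at $p$ and have opposite colors. One of these two, say $\nu$, also differs in color from the third leaf.

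Consider $L$ at the vertex of $R_\nu$ nearest to $p$. Every point of $L$ is at distance $2\delta$ from a point of $B$ where $f$ has the opposite sign. Hence

$$
0<\|f\|_L\le2\delta\operatorname{Lip}f<\|f\|_L,
$$

a contradiction. ∎

## Appendix C. Separation with $q+1$ layers and the hierarchy for convex cells

Subsection C.1 proves both upper bounds. Subsection C.2 proves the lower bound for the classes (3.1).

### C.1 Proof of Theorems 2.3(a) and 2.4(a)

In both cases $d$ is at most a fixed power of $K$. For (3.1), we first study the zero-bias network. For (3.2), positive homogeneity lets us use the unscaled boxes with $\lambda_\ell=2H$. Apply Lemma B.1 with $x_0=x_*=He_3$ and $\rho=1$. Put $\alpha=\delta/4$, and choose $H$ to be a power of $K$ so large that (B.4) applies.

**Selection of neurons.** By (B.3), each match has probability at least some $\pi=K^{-C}$, independently of the widths. Take $n_\ell=\lceil4(n_{\ell-1}+K)/\pi\rceil$. These widths are polynomial in $K$, and $\mathcal N$ holds typically.

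Let $\omega$ be a node of length $q+1-\ell$ and let $i\in\{0,1\}$. Write the cut of $Q_\omega$ as $\langle e,p\rangle=\tau$, with $e$ pointing into $Q_{\omega i}$. By the Chernoff bound, typically at least $n_{\ell-1}+1$ neurons of layer $\ell$ match $(e,\tau,\alpha)$. Select the first $n_{\ell-1}+1$ of them. By (B.4), they are at least $\kappa\delta/2$ on $x_*+R_{\omega i}$, and at most $-\kappa\delta/2$ on the corresponding set for the other child.

**Signs on the cells.** Overwhelmingly all weights have modulus at most $K$. Then some power $\Lambda$ of $K$ bounds the Lipschitz constant of every neuron on $\mathbb R^d$. When $\lambda_\ell=1$, it also bounds $|z_{\ell a}-z^0_{\ell a}|$.

For (3.1), we have $|z(rp,rH,\pm1)-rz^0(x_*+p)|\le2\Lambda$ for each neuron $z$, and we choose $r_0>4\Lambda/(\kappa\delta)$. For (3.2), we choose $\theta$ so that $\Lambda(\theta\sqrt d+2^{-d})<\kappa\delta/2$. In both cases the selected neurons keep their signs on the whole cells.

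Distinct rectangles $R_\nu$ are at distance at least $2\delta$, and $r_0\ge2/\delta$. The classes (3.1) therefore have distance $2$. The boxes (3.2) lie in $2HB_2^d$.

**The readout.** Put $h_\nu(x)=s_\nu x_4\in V_0$ for each leaf. Suppose $h_{\omega0},h_{\omega1}\in V_{\ell-1}$ have been built. Apply Lemma A.2 to each and add the results. This gives $h_\omega\in V_\ell$ that equals $h_{\omega i}$ on the cells above $R_{\omega i}$. In the end $h_\varnothing\in V_{q+1}$ equals $s_\nu x_4$ on $E_\nu^\pm$, and so it separates the classes.

**The margin for (3.1).** Here $h_\varnothing=\pm1$ on $S^\pm$, so we need only bound its coefficients. Condition on the earlier layers and on which neurons match a given triple. The selected rows $(w_{\ell a},b_{\ell a})$ are then independent, and each has its original law conditioned on an event of probability at least $\pi$. Its marginals in unit directions have density at most $\sqrt3/\pi$.

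Typically, then, each selected row is at distance at least $\pi/(K(n_{\ell-1}+1))$ from the span of the others. The matrix inverted in Lemma A.2 thus has an inverse of norm $\lesssim1$. Each layer multiplies the coefficient norm by at most a power of $K$, and the margin is at least $K^{-C}$. ∎

### C.2 Proof of Theorem 2.3(b)

Let $Z_\omega\subset Z$ be the set of directions of the vectors $He_3+p$ with $p\in R_\omega$. Apply Proposition 3.1 to the zero-bias network with $x_*=He_3$. We show that each alternative almost surely excludes separation.

**Alternative (i).** Let $\ell$ be the first layer with at most two active neurons at the relevant point $x_0$. Almost surely, no neuron of layers $1,\dots,\ell$ vanishes at $x_0$, the matrix $J_{\ell-1}$ has rank two, and the active rows of $W_\ell J_{\ell-1}$ are linearly independent. Then $J_\ell$ maps onto the range of $D_\ell$. So $A_\ell\cdots A_1(e_4+y)=0$ for some $y\in\mathbb R^2$.

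Near the direction of $x_0$ at infinity, the biased map $F_\ell$ is affine with linear part $A_\ell\cdots A_1$. Take $p$ in the interior of $R_\nu$, close to the vertex, and take $r$ large. The points $r(x_*+p)\pm(e_4+y)$ lie in opposite classes and have the same features.

**Alternative (ii).** Let $m\le q$ be the depth, and suppose that $h\in V_m$ separates the classes. We show by induction that, for each node $\omega$ of length $j\le m$, the function $h$ agrees near $Z_\omega$ with some $g\in V_{m-j}$.

This is clear for $j=0$. Suppose it holds for $\omega$, with $j<m$. Then $\bar g=0$ on $Z_\omega$. By Lemma A.1, applied to each leaf, the neurons used by $g$ have no zero on $Z_\omega$. They turn no corner, so each has constant sign near $Z_{\omega0}$ and near $Z_{\omega1}$. Near each of these sets, $g$ therefore agrees with an element of $V_{m-j-1}$.

For $j=m$ the function $g$ is affine. Its coefficient of $x_4$ must have the sign $s_\nu$ for every leaf $\nu$ below $\omega$. Both signs occur, a contradiction. ∎

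## Appendix D. Proof of the lower bounds for bounded data

Subsection D.1 proves a version of Lemma A.1 that tolerates classification errors. Subsection D.2 proves Theorem 2.4(b), and Subsection D.3 passes to finite sets.

The lower bound covers all bias ranges, so we may use the unscaled boxes (3.2). Put $k=d-4$, $\varepsilon=2^{-d}$ and $K=\lfloor d^{c_0}\rfloor$. The constant $c_0=c_0(q)$ is fixed in the proof of (D.2), and we require $k\ge K^{10}$. We write $\mathbb R^k$ for the span of the last $k$ coordinates.

Let $\Omega=R_\varnothing\times\{H\}\times\{0\}\times[0,\theta]^k$, with normalized volume $|\cdot|$. Put $s(x)=s_\nu$ above $R_\nu$. For a readout $h$, let $\mathrm{Err}$ be the set of $x\in\Omega$ such that $h$ misclassifies at least one of the points $x\pm\varepsilon e_4$. The value zero counts as a mistake. The error of $h$ is at least $|\mathrm{Err}|/2$.

Let $g\sim N(0,I_k/k)$, and define

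$$
\eta_*=\theta/k^2,\qquad\eta_i=\eta_*(1+K^{-3})^{\,i-K^5}\quad(i\in[K^5]).
$$

Then $\eta_1=e^{-(1+o(1))K^2}$. Call $x\in\Omega$ *safe* for $h$ if $x\notin\mathrm{Err}$ and $\mathbb P_g\{x+\eta_ig\in\mathrm{Err}\}\le0.01$ for all $i$. Translation invariance and Markov's inequality give

$$
|\{x\text{ not safe}\}|\le101K^5\,|\mathrm{Err}|. \tag{D.0}
$$

Call $x$ *interior* if its last $k$ coordinates lie in $[2\eta_*,\theta-2\eta_*]$. All but a fraction $4/k$ of $\Omega$ is interior.

### D.1 Neurons used at a safe point

For $h=\langle v,F_m\rangle+\tau$, put $v_m(x)=v$ and $v_{\ell-1}(x)=A_\ell^\top v_\ell(x)$, where $A_\ell$ is formed at the base point $x$.

**Lemma D.1.** *Fix an interior point $x$. Outside an event of probability $e^{-K/2}$, the following hold for all readouts $h$.*

(i) *If some width is less than $k$, then $x$ is not safe for $h$.*

(ii) *If all widths are at least $k$ and $x$ is safe for $h$, then $\beta(x):=s(x)\langle v_0(x),e_4\rangle>0$, and*

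$$
|z_{\ell a}(x)|\le\eta_*\quad\Longrightarrow\quad|v_{\ell a}(x)|\le\sqrt\varepsilon\,\beta(x).
$$

*Proof.* **Regularity at $x$.** Let $r$ be the first layer of width less than $k$, or $r=m$ if there is none. A neuron of layer $\ell$ exceeds $\|F_{\ell-1}(x)\|$ at $x$ with probability bounded below. So overwhelmingly $\|F_\ell(x)\|\ge c$ for $\ell<r$, and the values $z_{\ell a}(x)$ with $\ell\le r$ have conditional density at most $C$. Outside probability $Ce^{-K}$, they all have modulus at least $e^{-2K}$.

Overwhelmingly all weights have modulus at most $K$, so all neurons are $e^{CK}$-Lipschitz on $\mathbb R^d$. Hence $F_r$ is affine on the ball of radius $4\eta_1$ about $x$.

**Proof of (i).** The space $\mathcal E=\mathbb Re_4\oplus(\mathbb R^k\cap x^\perp)$ has dimension $k>n_r$ and is orthogonal to $x$. The nullspace of $A_r\cdots A_1|_{\mathcal E}$ is thus nonzero, and its law is invariant under rotations of $\mathcal E$. Outside probability $C\sqrt ke^{-K}$, it contains a vector $e_4+y$ with $y\in\mathbb R^k$ and $\|y\|\le e^K$.

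If $\|g\|\le2$, the points $x+\eta_1g\pm\varepsilon(e_4+y)$ have opposite labels and equal features. So one of the points $x+\eta_1g\pm\varepsilon y$ lies in $\mathrm{Err}$. The laws of these two points are within $o(1)$ of the law of $x+\eta_1g$ in total variation. Hence $\mathbb P_g\{x+\eta_1g\in\mathrm{Err}\}\ge\frac12-o(1)$, which proves (i).

**Gaussian perturbations.** Now let all widths be at least $k$. Index the neurons of all layers by a single letter, and put $\xi_a=-\operatorname{sign}(z_a(x))\langle\nabla z_a(x),g\rangle$. We claim that overwhelmingly the network has two properties. First,

$$
\bigl|\mathbb E_g\,\xi_a\xi_b-\mathbf 1\{a=b\}\bigr|\le K^{-3}\qquad\text{for all }a,b. \tag{D.1}
$$

Second, for each $i$, with probability at least $0.99$ over $g$, we have $\|g\|\le2$ and

$$
\bigl|z_a(x+\eta_ig)-z_a(x)-\eta_i\langle\nabla z_a(x),g\rangle\bigr|\le K^{-3}\eta_i\qquad\text{for all }a. \tag{D.2}
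$$

For (D.1), put $M_\ell=k^{-1/2}A_\ell\cdots A_1|_{\mathbb R^k}$. Up to signs, the covariance is the Gram matrix of the vectors $M_{\ell-1}^\top w_{\ell a}$. Since $\operatorname{rank}M_{\ell-1}\le k\le n_\ell$, the norm bound for Gaussian matrices gives $\|M_\ell\|\le5\|M_{\ell-1}\|$. Thus $\|M_\ell\|=O(k^{-1/2})$.

Gaussian concentration now gives $\|M_{\ell-1}^\top w_{\ell a}\|=\|M_{\ell-1}\|_{\mathrm F}+O(K/\sqrt k)$. A fraction $\frac12+O(K/\sqrt k)$ of each layer is active, so by induction $\|M_\ell\|_{\mathrm F}=1+O(K/\sqrt k)$. The inner product of $M_{\ell-1}^\top w_{\ell a}$ with the vector of any other neuron in the same or an earlier layer is conditionally centered Gaussian, with variance $O(1/k)$. This proves (D.1).

For (D.2), fix $g$ with $\|g\|\le2$ and put $\eta=\eta_i\le1/k$. By (B.2), every neuron changes by $\lesssim\eta$ between $x$ and $x+\eta g$. By the density bound and the Chernoff bound, the number of neurons of layer $\ell$ that change sign is $\lesssim n_\ell\eta+K^2\lesssim n_\ell/k$. Hence $\|\Delta_\ell(x+\eta g)\|\lesssim\eta/\sqrt k$. By (B.1) and (B.2), the left side of (D.2) is $\lesssim\eta/\sqrt k$.

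The implied exponent here does not depend on $c_0$. We fix $c_0$ so small that this bound is at most $K^{-3}\eta$. Fubini's theorem and Markov's inequality then give (D.2).

**Proof of (ii).** Let $x$ be safe, and write $\beta=\beta(x)$. Since $x\notin\mathrm{Err}$ and $h$ is affine near $x$, we have $|h(x)|<\varepsilon\beta$, and so $\beta>0$. Safety at scale $\eta_1$ gives $|\langle\nabla h(x),g\rangle|\le2\varepsilon\beta/\eta_1$ with probability at least $0.98$. The component of $\nabla h(x)$ in $\mathbb R^k$ therefore has norm at most $2\varepsilon\beta\sqrt k/\eta_1$. By (B.1), at every point $y=x+\eta_ig\pm\varepsilon e_4$ with $\|g\|\le2$,

$$
\Bigl|h(y)-\sum_av_a(x)\Delta_a(y)\Bigr|\le\varepsilon\beta e^{2K^2}. \tag{D.3}
$$

Suppose that some neuron violates (ii). We find a scale at which one term often dominates this sum. Let $\Psi$ be the standard Gaussian tail function. For $0\le j\le K^5$, put

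$$
\Theta_j=\sqrt\varepsilon\,\beta e^{-jK^3},\qquad U_j=\{a:|v_a(x)|>\Theta_j\},\qquad m_j(i)=\sum_{a\in U_j}\Psi\bigl(|z_a(x)|/\eta_i\bigr).
$$

Then $m_j(1)=o(1)$, and $m_j(K^5)\ge\Psi(1)>0.1$. For $t\ge0$ and $|t'-t|\le2K^{-3}(1+t)$, considering the cases $t\le K$ and $t>K$ gives

$$
\Psi(t')=(1+o(1))\Psi(t)+O(e^{-K^2/3}). \tag{D.4}
$$

Let $i_j$ be the first index with $m_j(i_j)\ge0.1$. By (D.4), $m_j(i_j)\le0.2$. The $K^5+1$ indices $i_j$ are nonincreasing and lie in $[K^5]$. So $i_j=i_{j+1}$ for some $j$. Call this index $i$, and put $t_a=|z_a(x)|/\eta_i$.

Consider the event that some $a\in U_j$ has $\xi_a\ge t_a+2K^{-3}$, while $\xi_b\le t_b-2K^{-3}$ for all other $b\in U_{j+1}$. By (D.1), the joint density of any two of the $\xi_a$ is $1+o(1)$ times the standard density on $[-K,K]^2$. The mass outside this square is $O(e^{-K^2/3})$. By (D.4) and a union bound over $b$, the event has probability at least

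$$
m_j(i)\bigl(1-m_{j+1}(i)\bigr)-o(1)\ge0.08-o(1).
$$

Suppose that this event and (D.2) both occur, and let $y=x+\eta_ig\pm\varepsilon e_4$. At both points, $\Delta_a(y)\ge e^{-2K^2}$, and $\Delta_b(y)=0$ for all other $b\in U_{j+1}$. The neurons outside $U_{j+1}$ contribute at most $\Theta_{j+1}e^{CK}$ to the sum in (D.3). Since $d\ge K^{10}$,

$$
\Theta_je^{-2K^2}>\Theta_{j+1}e^{CK}+\varepsilon\beta e^{2K^2}.
$$

So $h$ has the sign of $v_a(x)$ at both points, and $x+\eta_ig\in\mathrm{Err}$. This happens with probability at least $0.06$, which contradicts safety. ∎

### D.2 Proof of Theorem 2.4(b)

Suppose first that some width is less than $k$. By Lemma D.1(i) and Fubini's theorem, typically at least half of $\Omega$ is safe for no readout. Then (D.0) gives the error bound.

Now let all widths be at least $k$. Alternative (i) of Proposition 3.1 then has negligible probability. Let $K^{C_1}$ be the Lipschitz bound of Lemma B.1 on the unit square. Draw $u$ uniformly from $[0,\theta]^k$, and draw $p_1,\dots,p_N$ independently and uniformly from $R_\varnothing$. Each sample point $(p_i,H,0,u)$ is uniform in $\Omega$. Call the sample *regular* for the network if the following hold.

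- All weights have modulus at most $K$.
- Every sample point is interior and satisfies Lemma D.1(ii).
- Every point of every $R_\nu$ is within $\eta_*K^{-C_1}$ of some $p_i\in R_\nu$.
- Every function $p\mapsto z_{\ell a}(p,H,0,u)$ is $K^{C_1}$-Lipschitz on $[0,1]^2$ and turns no corner.

If $N$ is a sufficiently large power of $K$, these conditions hold typically for the network and the sample together. So, outside probability $C/K$ over the network, a random sample is regular with probability at least $\frac12$. Fix such a network.

Suppose that a readout $h$ has $101K^5N|\mathrm{Err}|<\frac12$. By (D.0), some regular sample consists entirely of safe points. Rescale $h$ so that the maximum of $\beta$ over this sample is $1$. Put $\varepsilon_j=\sqrt\varepsilon\,e^{jK^2}$. We claim that for every node $\omega$ of length $j\le m$ and all sample points $x,x'$ above $R_\omega$,

$$
\|v_{m-j}(x)-v_{m-j}(x')\|_\infty\le\varepsilon_j. \tag{D.5}
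$$

This is clear for $j=0$. Assume it for $\omega$, with $\ell=m-j\ge1$, and consider a neuron $a$ of layer $\ell$.

Suppose $|v_{\ell a}|>2\varepsilon_j$ at one sample point above $R_\omega$. Then $|v_{\ell a}|>\sqrt\varepsilon$ at all of them, and Lemma D.1(ii) gives $|z_{\ell a}|>\eta_*$ at all of them. By the Lipschitz bound, the function $p\mapsto z_{\ell a}(p,H,0,u)$ has no zero on $R_\omega$. It turns no corner, so its sign is constant on $R_{\omega0}$ and on $R_{\omega1}$.

Every other neuron has $|v_{\ell a}|\le2\varepsilon_j$ at all these sample points. In either case, coordinate $a$ of $D_\ell v_\ell$ varies by at most $4\varepsilon_j$ over the sample points above each child. Multiplication by $\sqrt{2/n_\ell}\,W_\ell^\top$ increases the maximum norm by a factor of at most $2Ke^K$. This proves (D.5) for both children.

Finally, every node of length $m\le q$ has leaves of both signs. For sample points $x,x'$ above that node with $s(x)\ne s(x')$, (D.5) gives $\beta(x)+\beta(x')\le\varepsilon_m<1$. This contradicts the normalization.

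Every readout therefore has error at least $1/(404K^5N)\ge d^{-C}$. Taking $c=c_0/2$ gives the stated widths and probabilities. ∎

### D.3 Proof of Theorem 2.4(c)

ReLU networks with $w$ parameters and a fixed number of layers have VC dimension $O(w\log w)$ [1]. The sets misclassified by networks with at most $q$ hidden layers of width at most $e^K$ thus form a family of VC dimension $e^{O(K)}$.

By the $\epsilon$-net theorem [8], for a family of VC dimension $D$, a sample of size $O(D\alpha^{-1}\log(D/\alpha))$ meets every member of measure at least $\alpha$ with probability at least $0.9$. So a sample of $e^{O(K)}$ points from $\mathcal D$ meets every misclassified set of measure at least $d^{-C}$ with this probability.

Two independent points have all their last $k$ coordinates within $\theta/4$ of each other with probability at most $2^{-k}$. Since $k\ge K^{10}$, some sample has the net property and has all pairwise distances at least $\theta/4$. After division by $2H$, these distances are at least $d^{-C}$. Let $P^\pm$ be the two parts of this sample. A readout that separates $P^+$ from $P^-$ has error less than $d^{-C}$ under $\mathcal D$, so part (b) applies. ∎
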